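# The price of districting: a sharp 3/4 accuracy bound for large districted networks with comparable weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A districted neural network divides an array into regions, reduces each region to a one-bit opinion, and classifies the array from the opinions alone. Chen, Xue and Tokuda analysed its stability under noise. We ask how many noise-free arrays it must misclassify. We use their model, in which all ±1 arrays are equally likely and the label is the sign of a weighted sum. If the regions have equal size and the weights have bounded ratio, a single assembling neuron attains accuracy at least $3/4-o(1)$ as the array grows, uniformly in the region size. The constant is optimal. It is approached both with two regions and with regions of two cells. Some restriction on the weights is necessary, as an example with accuracy $47/64$ shows.

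The main step is a Gaussian inequality. The sign of any linear form in independent centred Gaussian variables can be predicted from the signs of the variables with probability at least $3/4$. It follows that in a two-tier election with independent fair-coin voters and large states, of any number and any relative sizes, the states can be weighted so that the popular winner loses with probability at most $1/4+o(1)$.

*Keywords:* Districted neural network; Task decomposition; Threshold function; Two-tier voting; Referendum paradox

## 1. Introduction

### 1.1. Problem definition

Chen, Xue and Tokuda (2010) compare two classifiers of a two-dimensional array. The *undistricted* network reads every cell. The *districted* network has one small sub-network for each region, and an assembling sub-network that reads only the regional opinions.

In their theoretical model, the training set contains every ±1 array, labelled by the sign of a weighted sum. The undistricted network fits this set perfectly. The districted one does not: they exhibit two arrays with identical opinions and opposite labels, so the assembler is trained on contradictory samples. Their analysis then turns to noise, and these contradictions are never counted.

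We count them. **What fraction of its own noise-free training set can a trained districted network be forced to misclassify?**

With two equal regions the answer is one quarter, because the regions disagree half of the time and the assembler must then guess. With many large equal regions it is about 20.6%. The error is not monotone in the number of regions, and with unequal regional weights it is a sum of exponentially many solid angles.

We prove that, for large regions, two equal regions are the worst case among all numbers of regions and all regional weights (Theorem 2). We then transfer the bound to finite arrays in which either no cell dominates its region or no region dominates the array (Theorem 3). For equal-sized regions and weights of bounded ratio, this covers every region size (Corollary 1).

### 1.2. Relation with previous work in neural networks and voting

Chen and Tokuda (2005) and Chen et al. (2010) bound the noise needed to reverse the decision on an array with a given margin. We consider instead the average accuracy over all clean arrays. Our regions are disjoint, as theirs are. With overlapping regions, two levels of small majority gates can approximate majority arbitrarily well (Kulikov & Podolskii, 2016).

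When all cell weights are equal, a misclassification is the *referendum paradox* of two-tier voting. Square-root weights go back to Penrose (1946). Felsenthal and Machover (1999) showed that they minimize, for large states, the expected size of the overruled margin. That objective is linear in the votes, whereas the probability of being overruled is not.

The probability has been studied in several settings. Feix, Lepelley, Merlin and Rouet (2004) evaluated it for equal states. Its minimization over the weights was proposed by Feix et al. (2003) and studied on electoral data by Lahrach and Merlin (2012). Kaniovski and Zaigraev (2018) analysed three unequal states with uniformly distributed vote shares. Later they gave limit theorems and an exact expression for binomial models (Kaniovski & Zaigraev, 2021). We know of no earlier sharp bound valid for every number of states and all relative sizes.

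Our tools are Gaussian integration by parts in the manner of Stein (1972), the zero-bias identity of Goldstein and Reinert (1997), and the inequality of Szarek (1976). Lemma 4 is a refinement of Szarek's inequality suited to our purpose. For other refinements see Haagerup (1981), Xie (2026) and Yu (2026), the last of which also uses the zero-bias identity.

Section 2 gives the model and five lemmas. Section 3 proves the theorems. Section 4 gives exact examples, and Section 5 lists open problems. The numerical inequalities in the proofs can be checked with a calculator and a table of the normal distribution.

## 2. Basic model and lemmas

### 2.1. Undistricted and districted networks

Let $x$ be uniform on $\{-1,1\}^N$, and let the cell weights $d_i>0$ satisfy $\sum d_i^2=1$. The label is
$$y=\operatorname{sgn}X,\qquad X=\sum_i d_ix_i,$$
where $\operatorname{sgn}0=0$. Partition the cells into regions $B_1,\dots,B_K$ and put
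$$X_k=\sum_{i\in B_k}d_ix_i,\qquad \sigma_k^2=\sum_{i\in B_k}d_i^2 .$$
We number the regions so that $\sigma_1\ge\dots\ge\sigma_K$.

The conditional mean of $y$ given the cells of $B_k$ is an odd nondecreasing function of $X_k$. Hence $s_k=\operatorname{sgn}X_k$ is an optimal regional opinion, as in Lemma 2 of Chen et al. (2010). We break a regional tie with a fair coin. The $s_k$ are then independent fair signs, independent of the magnitudes $|X_1|,\dots,|X_K|$.

### 2.2. Accuracy criterion

An *assembler* is a map $g:\{-1,1\}^K\to[-1,1]$. Its *accuracy* is
$$\tfrac12\bigl(1+\mathbb E[y\,g(s)]\bigr).$$
When $y$ and $g$ take the values ±1, this is the probability of a correct label. A tie scores one half.

Training by the majority principle gives $g=\operatorname{sgn}\mathbb E[y\mid s]$, which maximizes the accuracy. A lower bound for any assembler therefore also holds for the trained one. It still holds if regional ties are reported to the assembler, which could toss the coins itself.

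A *neuron* is an assembler $\operatorname{sgn}\sum w_ks_k$ with $w_k\ge0$ whose sum never vanishes. If a sum with positive weights does vanish for some $s$, its sign is the average of the two neurons obtained by slightly increasing and decreasing $w_1$. One of these is at least as accurate.

We use two classical facts.

* **Sheppard's formula** (see O'Donnell, 2014). If $U,V$ are jointly standard normal with correlation $\rho$, then $\mathbb E[\operatorname{sgn}U\operatorname{sgn}V]=\frac2\pi\arcsin\rho$.
* **Szarek's inequality.** For independent fair signs $\epsilon_i$, we have $\mathbb E|\sum c_i\epsilon_i|\ge(\frac12\sum c_i^2)^{1/2}$.

### 2.3. The large-region model

In the *large-region model*, $X_k$ is replaced by $\sigma_kZ_k$ with independent standard normal $Z_k$. Write
$$s_k=\operatorname{sgn}Z_k,\qquad R_k=|Z_k|,\qquad \mu=\mathbb ER_k=\sqrt{2/\pi},$$
$$S=\sum_k\sigma_kZ_k,\qquad S_k=S-\sigma_kZ_k,\qquad C(g)=\mathbb E[g(s)\operatorname{sgn}S].$$
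Accuracy $3/4$ means $C(g)=1/2$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Mills ratio is
$$M(t)=\frac{1-\Phi(t)}{\varphi(t)}=\int_0^\infty e^{-tr-r^2/2}\,dr,$$
and it satisfies $M'=tM-1$. Let $D_kg$ be half the change in $g$ when $s_k$ goes from $-1$ to $+1$. It depends only on the other opinions.

**Lemma 1.** *For every assembler $g$,*
$$C(g)=\mu\sum_k\sigma_k\,\mathbb E\bigl[D_kg\cdot M(|S_k|)\bigr].$$

**Proof.** The function $F(t)=M(|t|)$ is bounded and Lipschitz, and $tF(t)-F'(t)=\operatorname{sgn}t$ for $t\ne0$. Fix all variables except $Z_k$. As a function of $Z_k$, the product $g(s)F(S)$ is absolutely continuous apart from a jump of size $2D_kg\cdot F(S_k)$ at zero. Integration by parts gives
$$\mathbb E[Z_k\,gF(S)]=\sigma_k\mathbb E[gF'(S)]+2\varphi(0)\,\mathbb E[D_kg\cdot F(S_k)].$$
Multiply by $\sigma_k$, sum over $k$, and use $2\varphi(0)=\mu$. ∎

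Since $M$ is decreasing, we must show that $S_k$ is often small when region $k$ is pivotal. The next lemma reduces this to a second moment and one value of a characteristic function.

**Lemma 2.** *For all real $t$,*
$$M(|t|)\ge1.029-0.4t^2+0.08\cos5t .$$

**Proof.** For $t\ge0$, put $G(t)=M(t)+0.4t^2-0.08\cos5t$. To four decimals:

| $t$ | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|---|---|---|
| $M$ | 1.0018 | 0.9357 | 0.8764 | 0.8230 | 0.7749 | 0.7313 | 0.6917 | 0.6557 |
| $G$ | 1.0322 | 1.0330 | 1.0405 | 1.0462 | 1.0458 | 1.0396 | 1.0326 | 1.0330 |

The integral formula shows that $M''=(1+t^2)M-t$ is positive and decreasing. Also $G''=M''+0.8+2\cos5t$.

On $[0,0.3]$ we have $G''>0$ and $G'(0.3)<-0.06$, so $G\ge G(0.3)$.

On $[0.3,1]$ we have $M''<0.8$ and $\cos5t<0.3$, so $G''<2.2$. Between consecutive tabulated points, $G$ is therefore at most $2.2(0.1)^2/8=0.00275$ below its chord. Hence $G>1.029$.

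For $t\ge1$ we have $G'(t)\ge M'(1)+0.8-0.4>0$. ∎

**Lemma 3.** *Let $\chi(v)=\mathbb Ee^{ivR_1}$. For every $\sigma\ge0$,*
$$|\chi(5\sigma)|\le0.163^{\,2\min(\sigma^2,\,1/4)}.$$

**Proof.** Integration by parts gives $\chi'=-v\chi+i\mu$. Therefore
$$\chi(v)=e^{-v^2/2}\bigl(1+i\mu I(v)\bigr),\qquad I(v)=\int_0^ve^{r^2/2}dr .$$
We have
$$1+\mu^2I(v)^2=\frac4\pi\int_0^1\frac{e^{v^2(1+t^2)/2}}{1+t^2}\,dt,$$
because both sides equal 1 at zero and have the same derivative. Consequently
$$L(z):=|\chi(\sqrt z)|^2=\frac4\pi\int_0^1\frac{e^{-z(1-t^2)/2}}{1+t^2}\,dt$$
is decreasing and log-convex, with $L(0)=1$.

The power series of $I$ gives $I(5/2)<11.43$, whence $L(25/4)<0.163$. Use log-convexity for $\sigma\le1/2$ and monotonicity for $\sigma>1/2$. ∎

### 2.4. The square-root weighted sum of opinions

Put
$$A=\sum_k\sigma_ks_k,\qquad A_k=A-\sigma_ks_k,$$
$$m=\mathbb E|A|,\qquad p=\sum_k\sigma_k^4,\qquad \Delta=\sum_k\sigma_k\,\mathbb E(\sigma_k^2-A_k^2)^+ .$$

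**Lemma 4.** *We have $\mathbb E|A|^3=2m-\Delta$. If $\sigma_1^2\le1/2$, then*
$$m\ge\frac{30-12p+14\Delta}{38-8p}.\tag{1}$$

**Proof.** For any function $f$,
$$\mathbb E[Af(A)]=\sum_k\sigma_k\,\mathbb E\,\frac{f(A_k+\sigma_k)-f(A_k-\sigma_k)}2 .\tag{2}$$
For real $a$ and $\sigma>0$, write $P_n=\frac12(|a+\sigma|^n+|a-\sigma|^n)$. At $(a,\sigma)=(A_k,\sigma_k)$ we have $\mathbb EP_n=\mathbb E|A|^n$.

Checking the cases $|a|\ge\sigma$ and $|a|\le\sigma$ shows that $\frac12(f(a+\sigma)-f(a-\sigma))$ equals
$$2\sigma P_1-(\sigma^2-a^2)^+\qquad\text{for }f(t)=t|t|,$$
$$4\sigma P_3-8\sigma^3P_1+(5\sigma^2-a^2)(\sigma^2-a^2)^+\qquad\text{for }f(t)=t^3|t|.$$
Substitution in (2) gives
$$\mathbb E|A|^3=2m-\Delta,\qquad \mathbb E|A|^5\le4\,\mathbb E|A|^3-8pm+5\sigma_1^2\Delta .$$
Since $\mathbb EA^2=1$ and $\mathbb EA^4=3-2p$,
$$\begin{aligned}0&\le\mathbb E\bigl[|A|(|A|-1)^2(|A|-2)^2\bigr]\\&=\mathbb E|A|^5-6(3-2p)+13\,\mathbb E|A|^3-12+4m\\&\le(38-8p)m-30+12p-(17-5\sigma_1^2)\Delta .\end{aligned}$$
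This implies (1). ∎

**Lemma 5.** *Suppose $1/4\le\sigma_1^2\le1/2$ and $\sigma_2\le1/2$. Put $\kappa(z)=z(1-2z^2)$. Then*
$$2\Delta\ge\begin{cases}0.21875-\kappa(\sigma_1),&\sigma_2\ge1/4,\\ 0.152-\kappa(\sigma_1),&\sigma_2<1/4.\end{cases}$$

**Proof.** Write $a=\sigma_1$. For $0\le r\le a$ and real $b$,
$$a\bigl[(a^2-(b+r)^2)^++(a^2-(b-r)^2)^+\bigr]\ge(a-r)\bigl((a+r)^2-b^2\bigr).\tag{3}$$
To check this, take $b\ge0$.

* If $b\le a-r$, the left side minus the right side is $(a+r)((a-r)^2-b^2)\ge0$.
* If $a-r\le b\le a+r$, the difference is $r(a+r-b)(b-a+r)\ge0$.
* If $b\ge a+r$, the right side is nonpositive.

Choose $J\subseteq\{2,\dots,K\}$ and put
$$r=\Bigl|\sum_{j\in J}\sigma_js_j\Bigr|,\qquad v=\sum_{j\in J}\sigma_j^2,\qquad b=A_1-\sum_{j\in J}\sigma_js_j .$$
Then $b$ is independent of the sum over $J$, and $\mathbb Eb^2=1-a^2-v$. The left side of (3) has expectation $2a\,\mathbb E(a^2-A_1^2)^+\le2\Delta$.

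Average (3) over $b$. The resulting inequality also holds for $r>a$: in that case $(a+r)^2>1\ge\mathbb Eb^2$, so its right side is negative. Averaging over $r$ now gives
$$2\Delta\ge\mathbb E\bigl[(a-r)\bigl((a+r)^2-1+a^2+v\bigr)\bigr]=(1-v)\mathbb Er-\mathbb Er^3-\kappa(a).$$

If $\sigma_2\ge1/4$, take $J=\{2\}$. The right side is $\kappa(\sigma_2)-\kappa(a)$. By concavity, $\kappa\ge0.21875$ on $[1/4,1/2]$.

If $\sigma_2<1/4$, add indices to $J$ until $v\ge0.08$. This is possible because $1-a^2\ge1/2$, and it gives $v\le0.1425$. Lemma 4, rescaled, gives $\mathbb Er^3\le2v\,\mathbb Er$. With Szarek's inequality,
$$(1-v)\mathbb Er-\mathbb Er^3\ge(1-3v)\sqrt{v/2}.$$
The last function is concave and is at least $0.152$ at both ends of $[0.08,0.1425]$. ∎

## 3. Theorems, conclusions and conjecture

### 3.1. The accuracy of the square-root rule

**Theorem 1.** *In the large-region model, suppose $\sigma_1^2\le1/2$ and $\sigma_1\sigma_2\le1/4$. Then $C(\operatorname{sgn}A)>1/2$.*

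**Proof.** Let $g=\operatorname{sgn}A$, $u=\sigma_1^2$ and $\bar u=\max(u,1/4)$. Note that $\sigma_2\le1/2$.

The quantity $D_kg$ lies in $[0,1]$. It equals 1 when $|A_k|<\sigma_k$ and 0 when $|A_k|>\sigma_k$. Therefore
$$\sum_k\sigma_k\mathbb ED_kg=\mathbb E[Ag]=m,\qquad \sum_k\sigma_k\mathbb E\bigl[D_kg\,(\sigma_k^2-A_k^2)\bigr]=\Delta.\tag{4}$$

Given $s$, the sum $S_k=\sum_{j\ne k}\sigma_js_jR_j$ has independent terms. Its mean is $\mu A_k$ and its variance is $(1-\mu^2)(1-\sigma_k^2)$. Thus
$$\mathbb E[S_k^2\mid s]=1-\mu^2+(2\mu^2-1)\sigma_k^2-\mu^2(\sigma_k^2-A_k^2).$$
Only $\sigma_1$ can exceed $1/2$, so $\sum_{j\ne k}\min(\sigma_j^2,1/4)\ge1-\bar u$. Lemma 3 gives
$$\mathbb E[\cos5S_k\mid s]\ge-0.163^{\,2(1-\bar u)}.$$
By Lemma 2,
$$\mathbb E[M(|S_k|)\mid s]\ge\beta(\bar u)+0.4\mu^2(\sigma_k^2-A_k^2),\tag{5}$$
where
$$\beta(t)=1.029-0.4(1-\mu^2)-0.4(2\mu^2-1)t-0.08\cdot0.163^{\,2(1-t)}.$$
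The function $\beta$ is concave, with $\beta(1/4)>0.8510$ and $\beta(1/2)>0.8159$. Hence $\beta(t)\ge0.886-0.141t$ on $[1/4,1/2]$. Also $0.4\mu^2>1/4$.

Multiply (5) by $\sigma_kD_kg\ge0$, take expectations and sum over $k$. Lemma 1 and (4) give
$$\frac{C(g)}\mu\ge Q:=(0.886-0.141\bar u)\,m+\frac\Delta4 .$$

It remains to show that $Q>1/(2\mu)=0.62665\ldots$ We have $p\le u$ and $p\le u^2+(1-u)\sigma_2^2$. The second inequality gives
$$p\le u^2+\frac{1-u}{16u}\quad\text{always},\qquad p\le u^2+\frac{1-u}{16}\quad\text{if }\sigma_2<\tfrac14 .$$
Both bounds are convex in $u$, so on an interval it suffices to check the endpoints. For $u\le1/4$ we use $p\le u$.

For $\Delta$ we use $\Delta\ge0$ or Lemma 5, noting that $\kappa(\sqrt u)$ decreases for $u\ge1/6$. For $m$ we use (1), whose right side decreases in $p$ at the tabulated values of $\Delta$. The following six cases are exhaustive. Entries are rounded in the safe direction.

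| $u$ | $\sigma_2$ | $p\le$ | $\Delta\ge$ | $m\ge$ | $0.886-0.141\bar u\ge$ | $Q\ge$ |
|---|---|---|---|---|---|---|
| $(0,0.35]$ | any | 0.250 | 0 | 0.7500 | 0.8366 | 0.627 |
| $[0.35,0.42]$ | $\ge1/4$ | 0.263 | 0.020 | 0.7556 | 0.8267 | 0.629 |
| $[0.42,0.50]$ | $\ge1/4$ | 0.313 | 0.057 | 0.7618 | 0.8155 | 0.635 |
| $[0.35,0.41]$ | $<1/4$ | 0.205 | 0 | 0.7574 | 0.8281 | 0.627 |
| $[0.41,0.45]$ | $<1/4$ | 0.237 | 0.018 | 0.7591 | 0.8225 | 0.628 |
| $[0.45,0.50]$ | $<1/4$ | 0.282 | 0.042 | 0.7610 | 0.8155 | 0.631 |

In every case $Q\ge0.627$. ∎

### 3.2. The accuracy of districted networks with large regions

**Theorem 2.** *In the large-region model, for every $K$ and all positive $\sigma_1,\dots,\sigma_K$ with $\sum\sigma_k^2=1$, some neuron has accuracy at least $3/4$. The accuracy can be made strictly greater unless $K=2$ and $\sigma_1=\sigma_2$. In that case no assembler exceeds $3/4$.*

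**Proof.** If $K=2$ and $\sigma_1=\sigma_2$, then $\mathbb E[\operatorname{sgn}S\mid s]=(s_1+s_2)/2$. The largest value of $C$ is $1/2$, attained by $g=s_1$.

If $\sigma_1^2>1/2$, Sheppard's formula gives $C(s_1)=\frac2\pi\arcsin\sigma_1>1/2$. This settles $K\le2$, and we continue by induction on $K$.

By Theorem 1 and the remark on ties in Section 2.2, only the case $K\ge3$, $\sigma_1\sigma_2>1/4$ remains. Put
$$\tau^2=1-\sigma_1^2-\sigma_2^2>0,\qquad Z'=\tau^{-1}\sum_{k\ge3}\sigma_kZ_k,$$
$$\theta_j=\arcsin\sigma_j\ \ (j=1,2),\qquad \zeta=\arcsin\tau,\qquad \eta=\frac\pi2-\theta_1-\theta_2>0 .$$
By induction there is a neuron $g'$ of $s_3,\dots,s_K$ with $\mathbb E[g'\operatorname{sgn}Z']\ge1/2$. Define
$$g=\frac{s_1+s_2}2+g'\,\mathbf 1\{s_1\ne s_2\}.$$
This is a neuron: give $s_1$ and $s_2$ equal large weights, and keep the weights of $g'$.

Let $V_\pm=|\sigma_1R_1\pm\sigma_2R_2|$. Given $s_1=s_2$, the variable $\sigma_1Z_1+\sigma_2Z_2$ equals $s_1V_+$. Given $s_1\ne s_2$, it is symmetric with magnitude $V_-$. Sheppard's formula therefore yields
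$$\frac{\theta_1+\theta_2}\pi=\mathbb E\Bigl[\frac{s_1+s_2}2\operatorname{sgn}S\Bigr]=\frac12\,\mathbb P(V_+>\tau|Z'|),$$
$$\frac{2\zeta}\pi=\mathbb E[\operatorname{sgn}Z'\operatorname{sgn}S]=\frac12\,\mathbb P(V_+<\tau|Z'|)+\frac12\,\mathbb P(V_-<\tau|Z'|).$$
With $H(t)=\mathbb P(V_-<\tau t)$, these two identities give
$$\mathbb EH(|Z'|)=\frac{4\zeta-2\eta}\pi.\tag{6}$$

Let $\psi(t)=\mathbb E[g'\mid Z'=t]$. The vector $(Z_k)_{k\ge3}$ is $Z'(\sigma_k/\tau)_{k\ge3}$ plus an independent symmetric vector. Since $g'$ is odd and nondecreasing, so is $\psi$. Moreover $\mathbb E\psi(|Z'|)=\mathbb E[g'\operatorname{sgn}Z']\ge1/2$.

Conditioning on whether $s_1=s_2$ gives
$$C(g)=\frac12-\frac\eta\pi+\frac12\,\mathbb E\bigl[\psi(|Z'|)H(|Z'|)\bigr].\tag{7}$$
Two nondecreasing functions of one random variable have nonnegative covariance. By (6) and (7),
$$C(g)\ge\frac12-\frac\eta\pi+\frac{4\zeta-2\eta}{4\pi}=\frac12+\frac{2\zeta-3\eta}{2\pi}.$$

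It remains to prove $\zeta>3\eta/2$. We have
$$1\ge\cos(\theta_1-\theta_2)=\sin\eta+2\sigma_1\sigma_2>\sin\eta+\tfrac12 .$$
Hence $\eta<\pi/6$, and
$$\sin^2\zeta=\cos(\theta_1+\theta_2)\cos(\theta_1-\theta_2)>\sin^2\eta+\tfrac12\sin\eta .$$
Since $5\eta/2<\pi/2-\eta/2$, we have $\sin\frac{5\eta}2<\cos\frac\eta2$. Consequently
$$\sin^2\frac{3\eta}2=\sin^2\eta+\sin\frac{5\eta}2\sin\frac\eta2<\sin^2\eta+\tfrac12\sin\eta<\sin^2\zeta .$$
Thus $\zeta>3\eta/2$, and $C(g)>1/2$. ∎

Geometrically, Theorem 2 says that in every dimension, every half-space through the origin differs from a suitable union of orthants by a set of standard Gaussian measure at most $1/4$.

### 3.3. The accuracy on finite arrays

Return to the model of Section 2.1, and define
$$\delta_1=\max_k\max_{i\in B_k}\frac{d_i}{\sigma_k},\qquad \delta_2=\max_k\sigma_k .$$
The first is small when no cell dominates its region. The second is small when no region dominates the array.

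**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $\min(\delta_1,\delta_2)\le\delta$, some neuron has accuracy at least $3/4-\varepsilon$. The number $\delta$ does not depend on $N$, $K$, the weights or the partition.*

**Proof.** A sequence of counterexamples would have a subsequence along which $\delta_1\to0$ or $\delta_2\to0$. We treat the two cases separately.

(1) Suppose $\delta_1\to0$. By the central limit theorem, $X_k/\sigma_k$ converges in law to a standard normal variable, uniformly in $k$. Its second moment is 1, so it also converges in quadratic Wasserstein distance.

We can therefore couple $|X_k|$ with a half-normal $R_k$ so that
$$\mathbb E\bigl(|X_k|/\sigma_k-R_k\bigr)^2\le\omega^2\quad\text{for all }k,\qquad\omega\to0 .$$
Take these couplings independent of one another and of $s$, and put $Z_k=s_kR_k$. The two models now have the same opinions. The independent signs give $\mathbb E(X-S)^2\le\omega^2$, so
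$$\mathbb P(y\ne\operatorname{sgn}S)\le\mathbb P(|S|\le\sqrt\omega)+\mathbb P(|X-S|\ge\sqrt\omega)\le\sqrt\omega+\omega .$$
The accuracy of every assembler thus differs by $o(1)$ between the two models. Apply Theorem 2.

(2) Suppose $\delta_2\to0$. Put
$$w_k=\mathbb E|X_k|,\qquad W=\sum_kw_ks_k,\qquad \rho^2=\sum_kw_k^2 .$$
Szarek's inequality gives $1/2\le\rho^2\le1$. Pass to a subsequence with $\rho\to\rho_0$. We have $\mathbb EW^2=\mathbb E[WX]=\rho^2$. By the first identity of Lemma 4, applied within each region,
$$\sum_kw_k^3\le\sum_k\mathbb E|X_k|^3\le2\sum_k\sigma_k^3\le2\delta_2\to0 .$$
By Lyapunov's central limit theorem, $(W/\rho,X)$ converges in law to a standard normal pair with correlation $\rho_0$. Hence
$$\mathbb E[y\operatorname{sgn}W]\to\frac2\pi\arcsin\rho_0\ge\frac12 .$$
Ties in $W$ are removed as in Section 2.2. ∎

### 3.4. Conclusions

The first consequence concerns the architecture of Chen et al. (2010), in which all regions have the same size.

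**Corollary 1.** *Fix $\Lambda\ge1$. Suppose all regions have the same number $r$ of cells, and $\max d_i\le\Lambda\min d_i$. As $N\to\infty$, some assembling neuron has accuracy at least $3/4-o(1)$, uniformly in $r$ and the weights. The constant $3/4$ cannot be increased, even with arbitrary assemblers.*

**Proof.** We have $\delta_1\le\Lambda/\sqrt r$ and $\delta_2\le\Lambda\sqrt{r/N}$. Thus $\min(\delta_1,\delta_2)\le\Lambda N^{-1/4}$, and Theorem 3 applies. Sharpness is shown in Section 4.1. ∎

The second concerns elections.

**Corollary 2.** *Let voters choose between two candidates independently and with equal probabilities, and let each state cast one weighted vote for its own majority. As the smallest state population tends to infinity, the weights can be chosen so that the popular winner loses with probability at most $1/4+o(1)$. This holds uniformly in the number and relative sizes of the states.*

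*Square-root weights suffice if the two largest population shares satisfy $q_1\le1/2$ and $q_1q_2\le1/16$. In particular, they suffice if no state has more than a quarter of the population. Ties between states are broken by a fair coin.*

**Proof.** Take equal cell weights. Then $\sigma_k^2=q_k$ and $\delta_1\to0$. Part (1) of the proof of Theorem 3 transfers both Theorem 1 and Theorem 2. ∎

Thus, under the assumptions of Corollary 1, the region size may be chosen for stability or for training cost. Whichever size is chosen, the trained network loses at most a quarter of the clean labels in the limit.

### 3.5. Conjecture

We conjecture that some assembler has accuracy at least $3/4$ whenever the regional sums are independent with symmetric log-concave densities. Theorem 2 is the Gaussian case.

The conjecture also holds for uniform regional sums, which arise in the other standard model of two-tier voting. Let $X_k=s_kU_k$, with $U_k$ uniform on $[0,2w_k]$. Put
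$$f=\operatorname{sgn}\sum s_kU_k,\qquad f'=\operatorname{sgn}\sum s_k(2w_k-U_k),\qquad g=\operatorname{sgn}\sum s_kw_k .$$
Almost surely, $g(f+f')=1+ff'$. By symmetry, $\mathbb E[gf]=\mathbb E[gf']$. Given $U$, both $f$ and $f'$ are odd nondecreasing functions of $s$, so $\mathbb E[ff']\ge0$ by the inequality of Harris (1960). Hence $\mathbb E[gf]\ge1/2$.

## 4. Examples

### 4.1. Two ways of losing a quarter

Let $N$ be even and all cell weights equal.

**Two regions.** With $r=N/2$, symmetry gives $\mathbb E[y\mid s]=0$ whenever $s_1\ne s_2$. No assembler has accuracy above $3/4$.

**Regions of two cells.** With $r=2$, the pair $(s_k,X_k)$ has the same law as the pair formed by the first cell of the region and $X_k$. The assembler in effect sees half of the cells, and its best choice is their majority. The sum of these cells has correlation $1/\sqrt2$ with $X$. The best accuracy therefore tends to
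$$\frac12+\frac1\pi\arcsin\frac1{\sqrt2}=\frac34 .$$

### 4.2. Unrestricted weights

Theorem 3 fails without a hypothesis on the weights. Take four regions with unnormalized cell weights
$$(30,30),\qquad(20,20,20,20),\qquad(3,2),\qquad(3,1).$$
Here $|X_1|$ is 0 or 60 with equal probabilities, while $|X_2|$ is 0, 40 or 80 with probabilities $3/8$, $1/2$ and $1/8$. Also $X_3+X_4$ is odd and has magnitude at most 9.

We have $|X_1|>|X_2|$ with probability $7/16$, and then $y=s_1$. We have $|X_2|>|X_1|$ with probability $6/16$, and then $y=s_2$. Otherwise both vanish and $y=\operatorname{sgn}(X_3+X_4)$. Since $\mathbb P(|X_3|>|X_4|)=1/2$,
$$\mathbb E[y\mid s]=\frac{7s_1+6s_2+\frac32(s_3+s_4)}{16}.$$
The mean absolute value of this expression is $15/32$. The best accuracy is therefore $47/64<3/4$.

The example does not depend on ties or on unequal region sizes. A small generic perturbation of the weights removes the regional ties. Adding cells of very small weight equalizes the sizes. Neither change alters $\mathbb E[y\mid s]$.

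## 5. Further work and open problems

Besides the conjecture of Section 3.5, three questions remain.

First, Theorem 3 does not cover every partition that mixes a few dominant regions with many very small ones. We expect that $\max_id_i\to0$ alone gives accuracy $3/4-o(1)$ for every partition.

Second, we have not determined the worst accuracy for completely unrestricted weights. Section 4.2 shows that it is at most $47/64$.

Third, our neuron need not use square-root weights when $\sigma_1^2>1/2$ or $\sigma_1\sigma_2>1/4$. We do not know whether the square-root rule itself attains $3/4$ throughout the large-region model.
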